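# Lift-and-Coast with a Free Racing Line: Under Moderate Aerodynamic Load, a Second Lift Requires an Apex or a Half Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of driver cues needed by an energy-limited race car when the racing line is optimized together with the pedals. We consider a point mass on a flat track, with a friction ellipse, drag, downforce, power and regeneration limits, constant efficiencies and no cornering resistance. We assume that longitudinal grip does not exceed lateral grip, and that downforce stays below the weight by an explicit drag-dependent margin. We prove that a globally optimal lap exists for every feasible budget, and that between any two throttle lifts it either touches an apex or turns through more than 180° in total. On tracks with straight and circular edges, an optimal lap that stays below the singular speed switches only finitely often between throttle, coasting and braking. The costate jumps of the fixed-line theory disappear: when energy has a positive price, the car coasts at the lateral grip limit before returning to the throttle. On the same tracks, lift-and-coast along the line that is optimal for unlimited energy is therefore always strictly suboptimal.

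## I. Introduction

An energy management strategy is useful to a human driver only if it can be communicated in a few signals. Van den Eshof, de Vries and Salazar [1] showed that, with constant powertrain efficiencies, the optimal policy on a prescribed racing line switches between throttle, coasting, regeneration and friction braking. In their computed laps, a lift cue and a regeneration cue take the driver from one apex to the next.

A driver also steers, however, and the line affects the energy balance. A rounder corner preserves kinetic energy, whereas a tighter one saves distance. Once the line is free, the optimizer can create slow points that the track does not dictate. The problem also becomes a nonconvex one with state constraints, a class in which optimal controls can switch infinitely often [2]. It is thus not evident that the fastest lap for a given budget can be driven from a few cues.

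*Related Literature:* On a fixed path, threshold policies follow from Pontryagin's Minimum Principle (PMP) for race cars [1], [3] and for trains [4], [5]. These analyses rely on the vehicle having a single mechanical state.

Free-line problems have mainly been treated numerically [6]. Herrmann et al. [7] observed both lift-and-coast behavior and a budget-dependent line, while [1] fixes the line on the grounds that this dependence is small.

Analytical results with steering concern other settings. They include Dubins and Reeds–Shepp cars [8], [9], a frictionless point mass passing a disk [10], and the path primitives of a non-sliding car without obstacles [11]. We borrow the geometric treatment of the steering costate from the first of these. Our final step is a Sturm-type comparison, in the quotient form of [12].

We know of no earlier bound on the number of pedal switches for a free line between track edges with drag, downforce and power limits, even without an energy budget.

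*Statement of Contributions:* For the model and Assumption 1 of Section II, we show that the thresholds of [1] remain valid on a free line, with a continuous kinetic costate (Theorem 1). Our main result is Theorem 2: a stretch that has no apex and turns by at most $\pi$ contains at most one lift, and at most three cues in all. This holds for every track with $C^1$ edges and every feasible budget, including unlimited energy and budgets that produce singular arcs.

For straight and circular edges, we then exclude chattering below the singular speed and prove that the line must change when the car saves energy by coasting. Finally, short time-optimal arcs with two lifts show that some bound on the aerodynamic load is needed.

## II. Methodology

In this section we state the problem, derive its optimality conditions, and prove the comparison lemma on which the results rest.

Forces and powers are per unit mass. Primes denote derivatives with respect to the distance $s$ along the driven line. The track is a compact planar set $\{g\le0\}$, with $g\in C^1$ and $\nabla g\ne0$ on the edges $\{g=0\}$.

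The car has position $\mathbf r$, heading $\varphi$, unit tangent $\mathbf t$, left normal $\mathbf t^\perp$ and kinetic energy $E=v^2/2$. With longitudinal force $u=F^+-F^--F_{\rm brk}$ and lateral force $n$, its dynamics and limits are

$$\mathbf r'=\mathbf t,\qquad \varphi'=\kappa=n/v^2,\qquad E'=u-D(v),\tag{1}$$

$$0\le F^\pm\le P^\pm/v,\qquad F_{\rm brk}\ge0,\qquad \sqrt{u^2/a^2+n^2}\le N(v).\tag{2}$$

Here $F^+$ is propulsion, $F^-$ is regeneration, and $a$ is the ratio of longitudinal to lateral grip. Drag and lateral grip are

$$D=D_0+D_2v^2,\qquad N=N_0+N_2v^2 .$$

All constants are positive, except that $N_2$ may vanish. This is the vehicle of [1] without its cornering-resistance term.

A *lap* is a closed solution with periodic velocity and $v>0$, in a prescribed non-contractible homotopy class of the track. Its length is free.

**Problem 1 (Joint Line and Energy Optimization).** Minimize $T=\oint ds/v$ over all laps satisfying (1), (2), $g(\mathbf r)\le0$ and

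$$\oint\big(F^+/\eta^+-\eta^-F^-+F_0\big)\,ds\le\Delta E_{\max}.$$

The auxiliary demand is $F_0\ge0$, and $0\le\eta^-<1/\eta^+$. A combustion car has $\eta^-=0$. Write $\xi=N_2v^2/N_0$ for the ratio of downforce to weight, and $\delta=D/N$.

**Assumption 1.** We have $a\le1$ and

$$\xi+4\delta^2/a^2<1\qquad\text{for }0\le v\le\bar v,\tag{3}$$

where $\bar v$ bounds the speed of the laps considered.

As an example, take 860 kg, drag and downforce areas of 1 m² and 2 m², air density 1.2 kg/m³, friction coefficient 1.3 in both directions and rolling coefficient 0.015. The left side of (3) then stays below 0.82 up to 250 km/h.

Assumption 1 is in force except in Section III-C. The Appendix proves that an optimal lap exists whenever the budget is feasible. We use the abbreviations

$$e=\frac{1-\xi}{1+\xi},\qquad \delta_0=\frac{D_0}{N},\qquad\delta_2=\frac{D_2v^2}{N},\qquad\varepsilon=\delta_2-\delta_0 .$$

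They satisfy $|\varepsilon|\le\delta<a/2$ and $\delta^2<e/2$.

Since $E'\le P^+/v-D$, a periodic solution either runs at terminal speed throughout or satisfies $D<P^+/v$ everywhere. In the first case it never leaves the throttle, so we assume the second when counting switches.

We apply the minimum principle for state constraints and regular mixed constraints [13]. Regularity means that the control gradients of the active constraints in (2) are positively linearly independent. It holds because these constraints are convex in the controls and can all be satisfied strictly.

For an optimal lap, the principle gives the following objects, not all zero:

- constants $\lambda_0,\lambda\ge0$;
- periodic costates $\mathbf p$, of bounded variation, and $m,q$, absolutely continuous;
- a measure $\chi\ge0$ carried by the edge contacts.

Put $\alpha=\lambda/\eta^+$ and $\beta=\lambda\eta^-$. Almost everywhere (a.e.), the controls minimize

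$$H=\frac{\lambda_0}{v}+\lambda F_0+\alpha F^+-\beta F^--\mathbf p\cdot\mathbf t-\frac{mn}{v^2}-q(u-D)$$

over (2), and $H=0$. Let $\gamma,\nu^\pm\ge0$ be the bounded multipliers of the grip and power limits, and put $\Pi=\nu^+P^++\nu^-P^-$. The costates obey

$$d\mathbf p=\nabla g\,d\chi,\qquad m'=-\mathbf p\cdot\mathbf t^\perp,\qquad q'=\frac{\Pi-\lambda_0}{v^3}+\frac{2mn}{v^4}+2D_2q-2N_2\gamma .\tag{4}$$

In the notation of [1], $q=-\lambda_{\rm kin}$ and $\lambda=\lambda_{\rm b}$. Define

$$h=\mathbf p\cdot\mathbf t,\qquad M=|m|,\qquad\mu=M/v^2,\qquad\sigma=\frac{\gamma u}{a^2N},\qquad z=q-\sigma .$$

Stationarity in $n$ gives $m/v^2=\gamma n/N$. Stationarity in $F^+$, $F^-$ and $F_{\rm brk}$ gives $z\le\alpha+\nu^+$, $z\ge\beta-\nu^-$ and $z\ge0$, each with equality when the corresponding force is positive. With complementary slackness, we obtain

$$\begin{gathered}\nu^+=(z-\alpha)_+,\qquad\nu^-=(\beta-z)_+,\qquad\gamma^2=\mu^2+a^2\sigma^2,\\ \sigma u+\mu|n|=\gamma N,\qquad zu=\alpha F^+-\beta F^-+\Pi/v .\end{gathered}\tag{5}$$

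If $z>\alpha$, then $u=P^+/v$. If $z<\beta$, then $u\le-P^-/v$, with equality when $z>0$. Consequently,

$$u>0\Rightarrow q\ge z\ge\alpha,\qquad u=0\Rightarrow\beta\le q=z\le\alpha,\qquad u<0\Rightarrow q\le z\le\beta .\tag{6}$$

**Theorem 1 (Policy).** *On every optimal lap we may take $\lambda_0=1$. The costate $q$ is Lipschitz, including at edge contacts. With $G=a\sqrt{N^2-n^2}$, a.e.*

$$u=\begin{cases}\min(P^+/v,G),&q>\alpha,\\0,&\beta<q<\alpha,\\-\min(P^-/v,G),&0<q<\beta,\\-G,&q<0.\end{cases}$$

*Proof.* The policy follows from (6) and the preceding implications, since $\sigma\ne0$ forces the grip limit to be active. Lipschitz continuity follows from (4).

To see that $\lambda_0>0$, use (4) and (5) to compute

$$(qE)'=-\frac{\lambda_0}{2v}+\alpha F^+-\beta F^-+\gamma N_0-qD_0+\frac{3\Pi}{2v}.$$

We have $\alpha F^+-\beta F^-\ge\alpha u$, $q\le\alpha+\nu^++\gamma/a$ and $D_0\le P^+/v$. Integrating, and using $\oint u\,ds=\oint D\,ds$, gives

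$$\frac{\lambda_0T}{2}\ge\oint\Big(\alpha D_2v^2+\gamma\,(N_0-D_0/a)+\frac{\Pi}{2v}\Big)ds .$$

If $\lambda_0=0$, then $\lambda,\gamma,\nu^\pm$ vanish, and hence so do $m$ and $q$. Then $H=0$ and (4) give $\mathbf p=0$ and $\chi=0$, contradicting nontriviality. ∎

Where $M>0$, the grip limit is active and $n$ has the sign of $m$. Moreover $u=U(\sigma)$, where $U(x)=a^2Nx/\sqrt{\mu^2+a^2x^2}$. Eliminating $z$ gives

$$u=\begin{cases}\min\{U(q-\alpha),P^+/v\},&q>\alpha,\\0,&\beta\le q\le\alpha,\\\min\{U(q),\max\{U(q-\beta),-P^-/v\}\},&q<\beta .\end{cases}\tag{7}$$

Thus $u$ and $n$ are locally Lipschitz on $\{M>0\}$. The first line of (7) also holds where $M=0$.

### A. Switching Points and Singularities

Fix a threshold $q_0\in\{\alpha,\beta\}$ and define

$$w=2D_2q_0v^3,\qquad\zeta(v)=v(1-w),\qquad f=2N_0M-\zeta(v),$$

$$L(v)=\frac1v+\lambda F_0+q_0D,\qquad\Theta(v)=L-\frac{(1-w)(1+\xi)}{2v}.$$

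By (6), $|\sigma|+|z-q_0|=|q-q_0|$. By (5), the quantities $\nu^\pm$, $\gamma-\mu$ and $\mu(N-|n|)$ are therefore $O(|q-q_0|)$. Hence (4) becomes

$$q'=f/v^4+O(|q-q_0|)\quad\text{a.e.}\tag{8}$$

In the same way, $H=0$ gives $h=L-\mu N+O(|q-q_0|)$. Section II-B shows that $h$ is continuous. At every point where $q=q_0$, we thus have

$$q'=\frac f{v^4},\qquad\Theta(v)-h=\frac{N}{2N_0v^2}\,f .\tag{9}$$

A downward crossing of the threshold therefore requires $h\ge\Theta(v)$, and an upward crossing requires $h\le\Theta(v)$.

We repeatedly use the fact that the derivative of a function vanishes a.e. on each of its level sets. Applied first to $q$ and then to $v$, it gives

$$w=1\ \text{ and }\ u=D\quad\text{a.e. on }\{q=q_0,\ M=0\}.\tag{10}$$

In particular, partial throttle below both the grip and the power limit occurs only at the singular speed $V=(2D_2\alpha)^{-1/3}$ of [1]. We set $V=\infty$ if $\lambda=0$.

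With $y=\ln v$, direct computation gives

$$\begin{gathered}\Theta=\lambda F_0+q_0D_0+\frac{1-\xi+2w+w\xi}{2v},\\\Theta_y=-\frac{(1+\xi)(1-4w)}{2v},\qquad\Theta_{yy}=\frac{1-\xi+8w+16w\xi}{2v}.\end{gathered}$$

Let $V_1\in(0,\infty]$ be the speed at which $w=1/4$. Below $V_1$, the function $\Theta$ decreases and $\zeta$ increases. Above $V_1$, the directions are reversed. Furthermore $\Theta>0$, and

$$\min(\Theta,\Theta_{yy})\ge e|\Theta_y|\ \ \text{for }v\le V_1,\qquad\Theta_{yy}\ge\Theta_y\ge0\ \ \text{for }v\ge V_1 .\tag{11}$$

### B. Jump Conditions

An *apex* is a point where the line touches an edge and, throughout a neighborhood, bends toward that side with the grip limit active. A *simple stretch* is an open interval of the lap that contains no apex and satisfies $\int|\kappa|\,ds\le\pi$. It may contain changes of steering direction and any number of contacts with the outside of a turn.

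At a contact the line is tangent to the edge, so $\mathbf t\cdot\nabla g=0$. Hence (4) yields

$$dh=-m'\kappa\,ds,\qquad dm'=h\kappa\,ds-\mathbf t^\perp\!\cdot\nabla g\,d\chi .$$

Thus $h$ is Lipschitz, and only $m'$ can jump.

Let $S=M'$. Define the turning angle $\theta$ by $\theta'=|\kappa|$ on $\{M>0\}$ and $\theta'=0$ elsewhere. Kato's inequality states that $dS\ge\operatorname{sgn}(m)\,dm'$, with $\operatorname{sgn}0=0$. It follows by differentiating $\sqrt{m^2+c^2}$ twice and letting $c\to0$.

A contact with $m\,\mathbf t^\perp\!\cdot\nabla g>0$ is an apex. On a simple stretch we therefore have

$$dh=-S\,d\theta,\qquad dS\ge h\,d\theta .\tag{12}$$

**Lemma 1.** *If $h>0$ at both ends of a simple stretch, then $M$ is convex on it, and $h$ is at least the smaller of its two end values.*

*Proof.* For a constant $\vartheta$, let $K=h\cos(\theta-\vartheta)+S\sin(\theta-\vartheta)$. By (12),

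$$dK=\sin(\theta-\vartheta)\,(dS-h\,d\theta).$$

Suppose $h=0$ at an interior point. Taking $\vartheta$ to be the initial angle makes $K$ nondecreasing from a positive value, so $S>0$ at that point. Taking $\vartheta$ to be the final angle makes $K$ nonincreasing to a positive value, so $S<0$ there. This contradiction shows that $h>0$ throughout.

By (12), $S$ is then nondecreasing. Hence $M$ is convex, and $h$ is first nondecreasing and then nonincreasing. ∎

### C. Speed as a Function of the Turning Angle

On $\{M>0\}$ we can use $\theta$ as the independent variable. There, (12) reads $h_{\theta\theta}+h\le0$. To compare $h$ with $\Theta(v)$, we need the derivative of

$$b=y_\theta=(u-D)/|n| .$$

**Lemma 2.** *The following statements hold a.e. on $\{M>0\}$.*

*(a) Where $uv\in\{P^+,0,-P^-\}$, we have $b_\theta<e(1+b^2)$. Where $u=0$, we have $b=-\delta$ and $b_\theta=\delta(\varepsilon+e\delta)$.*

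*(b) The remaining points belong to three open regimes: $0<u<P^+/v$, $-P^-/v<u<0$ and $u<-P^-/v$. In these, $z=\alpha$, $\beta$ and $0$ respectively, and $\Pi$ is constant. Put*

$$R=\sigma/\mu,\qquad L_z=\frac{1-\Pi}{v}+\lambda F_0+zD,\qquad\Lambda_z=\lambda F_0+z(D_0+3D_2v^2).$$

*Then $L_z>h$ and*

$$b_\theta=e(a^2+b^2)+\varepsilon\delta-(a^2-\delta^2+b^2)\,\frac{h-\Lambda_z+RS}{L_z-h}.\tag{13}$$

*Proof.* We use the identities $N_y/N=1-e$, $\ 2D_2v^2-D=\varepsilon N$ and $\delta_y=\varepsilon+e\delta$.

(a) Here $b$ is a function of $y$, so $b_\theta=bb_y$. This gives the formula for $u=0$. In general $u_y=-u$ and $(\ln|n|)_y\ge1-e$, whence

$$b_\theta\le eb^2+\frac{(D-u)(2u+\varepsilon N)}{n^2}.$$

For $u=P^+/v>D$, the last term is negative. For $u\le0$, it is positive only if $|u|<D/2$. Its numerator is then at most $D^2$, and $n^2\ge\frac{15}{16}N^2$. So the term is at most $\frac{16}{15}\delta^2<e$.

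(b) Write $u=aN\sin\psi$ and $|n|=N\cos\psi$. Then $R=\tan\psi/a$, $\gamma=\mu\sec\psi$ and $|n|+Ru=N\sec\psi$. By (5), the condition $H=0$ reads

$$L_z-h=\mu\big(|n|+R(u-D)\big)=\frac{\mu N(a-\delta\sin\psi)}{a\cos\psi}>0 .\tag{14}$$

From (4) and the definition of $\mu$,

$$\sigma'=\frac{\partial_vL_z}{v}+2D_2\sigma+\frac{2\mu|n|}{v^2}-2N_2\mu\sec\psi,\qquad\mu'=\frac{S-2\mu(u-D)}{v^2}.$$

Combining these with (14) and $\Lambda_z=L_z+v\,\partial_vL_z$ gives

$$|n|R_\theta=v^2R'=eN\sec\psi+\varepsilon NR-\frac{h-\Lambda_z+RS}{\mu}.$$

Since $b=a\tan\psi-\delta\sec\psi$, we also have

$$b_\theta=a(a-\delta\sin\psi)R_\theta-(\varepsilon+e\delta)\,b\sec\psi .$$

After substituting $R_\theta$, the terms without $\mu$ sum to $e(a^2+b^2)+\varepsilon\delta$. In the remaining term, eliminate $\mu$ by (14) and use $(a-\delta\sin\psi)^2\sec^2\psi=a^2-\delta^2+b^2$. This yields (13). ∎

### D. Excluding a Second Downward Crossing

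**Lemma 3.** *Let $(s_1,s_3)$ be a simple stretch and let $s_1<s_2<s_3$. Suppose that either $q_0=\alpha$, or $q_0=\beta$ and $u\le0$ a.e. on the stretch. Then the following cannot all hold:*

$$q(s_1)=q(s_2)=q(s_3)=q_0,\qquad q<q_0\text{ on }(s_1,s_2),\qquad f(s_3)\le0 .$$

*Proof.* Suppose they do. By (9), $f(s_1)\le0\le f(s_2)$. Thus $h\ge\Theta(v)$ at $s_1$ and $s_3$, and $h\le\Theta(v)$ at $s_2$.

Let $\hat v=\min(\bar v,V_1)$, and mark values at $\hat v$ with a hat. The speed $\hat v$ minimizes $\Theta$ on $(0,\bar v]$. Lemma 1 therefore shows that $M$ is convex and

$$h\ge\hat\Theta>0\quad\text{on }[s_1,s_3].\tag{15}$$

We distinguish two cases according to $v_2=v(s_2)$.

**Case 1: $v_2\ge V_1$.** The function $\omega(v)=(4w-1)D/v$ is nonnegative and strictly increasing for $v\ge V_1$. On $(s_1,s_2)$ we have $u\le0$, so $v>v_2$ and $(\zeta\circ v)'\ge\omega(v)>\omega(v_2)$. Since $f(s_2)\ge f(s_1)$,

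$$2N_0\big(M(s_2)-M(s_1)\big)>\omega(v_2)(s_2-s_1).$$

Hence $M(s_2)>0$ and, by convexity, $2N_0S(s_2^+)>\omega(v_2)$.

By (7), $u$ is continuous at $s_2$ and vanishes there. The right derivative of $f$ at $s_2$ is thus $2N_0S(s_2^+)-\omega(v_2)>0$. By (8) and Gronwall's argument, $q>q_0$ just after $s_2$. Let $s_4\le s_3$ be its first return to $q_0$, so that $f(s_4)\le0$.

On $(s_2,s_4)$ we have $u\ge0$, that is, $v'\ge-D/v$. Let $\tilde v$ be $v$ truncated to the interval $[V_1,v_2]$. Then $\zeta(v)\le\zeta(\tilde v)$ and $(\zeta\circ\tilde v)'\le\omega(v_2)$. Therefore

$$f(s_4)\ge f(s_2)+\big(2N_0S(s_2^+)-\omega(v_2)\big)(s_4-s_2)>0,$$

a contradiction.

**Case 2: $v_2<V_1$.** Consider the quotient $h/\Theta(\min(v,\hat v))$. It is at least 1 at $s_1$, at $s_3$ and, by (15), wherever $v\ge V_1$. It is at most 1 at $s_2$. It therefore attains its minimum $\rho\in(0,1]$ at an interior point $s_*$ where $v<V_1$. We show that no such minimum exists.

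*Step 1: $M(s_*)>0$.* Suppose $M(s_*)=0$. By convexity and (12), $h$ is nondecreasing before $s_*$ and nonincreasing after it. One of the following applies.

- We have $u\le0$ a.e. near $s_*$. Then $\Theta(v)$ strictly increases, so the quotient strictly decreases after $s_*$.
- We have $q(s_*)>\alpha$. By (7), $u$ is close to $\min(aN,P^+/v)>D$ near $s_*$. The quotient then strictly increases before $s_*$.
- We have $q(s_*)=\alpha=q_0$. Then $f=-\zeta<0$, so $h>\Theta$ by (9).

Each alternative contradicts the choice of $s_*$.

*Step 2: first-order condition.* Near $s_*$, the function $W=h-\rho\,\Theta(v)$ is nonnegative, and $W(s_*)=0$. By (12) and $h\ge\rho\Theta$,

$$W_\theta=-S-\rho\Theta_yb,\qquad dW_\theta\le-\rho\big(\Theta+\Theta_{yy}b^2+\Theta_yb_\theta\big)\,d\theta .\tag{16}$$

So $W_\theta$ can only jump downward. At a minimum it must then be continuous and zero. Thus $S$ is continuous at $s_*$, with

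$$S=\rho|\Theta_y|\,b .\tag{17}$$

*Step 3: $b_\theta<e(1+b^2)$ a.e. near $s_*$.* In view of Lemma 2(a), we need only treat the regimes of Lemma 2(b) that accumulate at $s_*$. They all have $z\le q_0$. By (14) and the continuity of $S$, it suffices to prove the strict inequality for the right side of (13) at $s_*$.

Put $\Lambda=\lambda F_0+q_0(D_0+3D_2v^2)$, which is nondecreasing in $v$. Then $L_z\le L$, $\Lambda_z\le\Lambda$, and

$$L-\Lambda=\frac{1-w}{v},\qquad\Theta-\Lambda=\frac{(1-w)(1-\xi)}{2v}.$$

By (15), $h-\Lambda_z\ge\hat\Theta-\hat\Lambda>0$ and $L_z-h\le L-\Lambda$. Hence

$$\frac{h-\Lambda_z}{L_z-h}\ge\frac{1-\hat\xi}{2}\,\frac{v^2}{\hat v^2}\,\frac{\hat\zeta}{\zeta}\ge\frac{1-\hat\xi}{2}\,\frac{v^2}{\hat v^2}>\frac{2\delta_2^2}{a^2}.$$

The last step uses (3) at $\hat v$ and the fact that $\delta_2/v$ increases while $\xi<1$. Since $a^2-\delta^2\ge\frac34a^2$,

$$(a^2-\delta^2+b^2)\,\frac{h-\Lambda_z}{L_z-h}>\frac32\,\delta_2^2 .\tag{18}$$

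By (17), the product $RS$ has the sign of

$$Rb=\frac{\sin\psi\,(\sin\psi-\delta/a)}{\cos^2\psi}.$$

This is negative only if $0<\sin\psi<\delta/a$. In that range $Rb\ge-\delta^2/(3a^2)$. Also $-\delta<b<0$, because $b$ increases with $\psi$. Finally, $u>0$ gives $L_z=L$, so that $L_z-h\ge L-\Theta\ge|\Theta_y|$. In all cases, therefore,

$$(a^2-\delta^2+b^2)\,\frac{RS}{L_z-h}\ge-\frac{\delta^2}{3}.\tag{19}$$

Insert (18) and (19) into (13). With $a\le1$ and $\varepsilon\delta=\delta_2^2-\delta_0^2$, we obtain

$$b_\theta-e(1+b^2)<\delta_2^2-\delta_0^2+\frac{(\delta_0+\delta_2)^2}{3}-\frac32\delta_2^2=-\frac{(\delta_2-2\delta_0)^2}{6}\le0 .$$

*Step 4: contradiction.* By (11) and Step 3, the bracket in (16) is at least $|\Theta_y|\big(e(1+b^2)-b_\theta\big)>0$ a.e. near $s_*$. So $W$ is strictly concave in $\theta$ there and cannot have a local minimum. ∎

## III. Results

We now translate Lemma 3 into driver actions. The car is *on the throttle* when $u>0$ and *off the throttle* otherwise. When off the throttle, it is *coasting* if $u=0$ and *braking* if $u<0$. A *lift* is a point where a throttle interval ends and an off-throttle interval begins.

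As in [1], a cue is needed for a lift and for a passage from coasting to braking. Tracking the grip limit is left to the driver.

**Theorem 2 (One Lift per Simple Stretch).** *Let Assumption 1 hold, and let $I$ be a simple stretch of an optimal lap of Problem 1. Up to null sets, and with any phase possibly absent:*

1. *The phases on $I$ occur in the order off, throttle, off, throttle.*
2. *Within each off-throttle phase, the order is braking, coasting, braking, coasting.*

*Thus $I$ needs at most one lift cue and at most three cues in all. Moreover, strictly between any two lifts the lap has an apex or turns by more than $\pi$ in total.*

*Proof.* We first show that

$$\{q=\alpha,\ u\le0\}\cap I\ \text{ is a null set.}\tag{20}$$

The part with $M=0$ is null by (10). On the part with $M>0$, we have $u=0$ by (7), and $h=\Theta(v)$ a.e. by (9). On $\{M>0\}$, the function $h-\Theta(v)$ is locally Lipschitz in $\theta$, with a derivative of locally bounded variation. Its pointwise second derivative therefore vanishes a.e. on its zero set.

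On the other hand, a.e. on the part in question, (12) and Lemma 2(a) bound this second derivative above by

$$-\big(\Theta+\Theta_{yy}\delta^2+\Theta_y\,\delta(\varepsilon+e\delta)\big).$$

This is negative by (11), using $\varepsilon\delta<e$ for $v<V_1$ and $\varepsilon\ge-\delta$ for $v\ge V_1$. Hence (20) holds.

Discard a null set that contains the set in (20) and the endpoints of the components of $\{q<\alpha\}$. The remaining throttle points have $q\ge\alpha$, and the remaining off-throttle points have $q<\alpha$.

Suppose that four such points $t_1<t_2<t_3<t_4$ are in turn on, off, on and off the throttle. Let $(s_1,s_2)$ be the component of $\{q<\alpha\}$ containing $t_2$. Let $s_3$ be the left endpoint of the component containing $t_4$. Then $s_2<t_3<s_3$, and $f(s_3)\le0$ by (9). This contradicts Lemma 3 and proves part 1.

For part 2, coasting points have $q\ge\beta$. Almost all braking points have $q<\beta$, by (6), (7) and (10). The same argument with $q_0=\beta$ excludes the pattern coasting, braking, coasting, braking.

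Finally, suppose two lifts bound a simple stretch. Both satisfy $q=\alpha$ and $f\le0$. By (20), a component $(s_1,s_2)$ of $\{q<\alpha\}$ lies between them and ends before the second. Lemma 3, with $s_3$ the second lift, gives a contradiction. ∎

In particular, a lap with $A$ apexes has at most $A+\frac1\pi\oint|\kappa|\,ds$ lifts.

### A. Absence of Chattering

Call a track *piecewise circular* if its edges consist of finitely many straight and circular arcs, joined tangentially. The next result does not assume that the number of apexes is finite.

**Corollary 1.** *Under Assumption 1, an optimal lap of a piecewise circular track that satisfies $v<V$ everywhere switches finitely often between throttle, coasting and braking.*

*Proof.* By compactness it suffices to argue near each point $s_0$. If $q(s_0)\notin\{\alpha,\beta\}$, the phase is constant nearby. If $q(s_0)=q_0\in\{\alpha,\beta\}$ and $f(s_0)\ne0$, the crossing is isolated by (9).

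Otherwise $f(s_0)=0$, and $v<V$ gives $M(s_0)>0$. By (7), $u$ is then Lipschitz near $s_0$, with $u(s_0)=0$. Differentiating $|\kappa|=\sqrt{N^2-u^2/a^2}/v^2$ gives

$$|\kappa|'=2N_0D/v^4+O(|u|)>0\quad\text{a.e. near }s_0 .$$

Two tangent curves whose curvatures are strictly ordered on a short interval do not meet again in it. As $|\kappa|$ is strictly monotone, the line touches each edge arc at most twice near $s_0$. A neighborhood of $s_0$ thus splits into finitely many simple stretches, and Theorem 2 applies to each. ∎

### B. Comparison to a Fixed Line

In [1], the kinetic costate can jump at an apex from the regeneration threshold to the throttle threshold. The car then passes directly from braking to acceleration. With a free line, the costate must cross that gap continuously.

**Corollary 2.** *Let Assumption 1 hold.*

1. *On an optimal lap with $\lambda>0$, every component of $\{q<\alpha\}$ ends with an interval of coasting at the lateral grip limit, where $u=0$ and $|n|=N$.*
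2. *On a piecewise circular track, take the line of any lap that is optimal for unlimited energy. Every lap on that line that meets a budget and coasts on some interval is strictly slower than the optimum of Problem 1 for that budget.*

*Proof.* For part 1, take $q_0=\alpha$. Since $\oint u\,ds>0$, each component is a proper interval $(s_1,s_2)$. From $f(s_1)\le0$ we get $v(s_1)\le V$. The speed decreases on the component, so $\zeta>0$ at $s_2$. Then $f(s_2)\ge0$ forces $M(s_2)>0$. Just before $s_2$ we have $\beta<q<\alpha$ and $M>0$, which proves the claim.

For part 2, suppose that the coasting lap is optimal. If $q\equiv\alpha$ on its coasting interval, then $2N_0M=\zeta(v)$ there, so $M>0$ on a subinterval. Otherwise $\beta\le q<\alpha$ somewhere, so $\lambda>0$ and part 1 applies.

In both cases there is an interval $J$ on which $u=0$ and $|n|=N$. On $J$, the curvature $|\kappa|=N_2+N_0/v^2$ strictly increases, and $v$ is the largest speed that (2) allows at that curvature.

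The pointwise maximum of two admissible speed profiles on one line is admissible when energy is unlimited. The unlimited-energy optimum is therefore everywhere at least as fast as the coasting lap. The two speeds then agree on $J$, so that optimum also coasts on $J$.

Its multipliers have $\lambda=0$, and hence $q=\alpha=0$ on $J$. By (20), $J$ contains no simple stretch. So apexes are dense in $J$, and $J$ runs along an edge. This is impossible, because the edges have piecewise constant curvature. ∎

### C. The Role of the Aerodynamic Bound

The following result concerns arcs between prescribed states rather than complete laps.

**Proposition 1.** *Remove the energy limit and Assumption 1. If $(N_2^2+D_2^2)v^4>N_0^2+D_0^2$ at some speed $v$, then there are arbitrarily short arcs in the open plane that contain two lifts and are time-optimal between their end states.*

*Proof.* For $\lambda=0$, $M>0$ and small $|q|$, the optimality system is an analytic differential equation with $u=U(q)$. Start it at $s=0$, at the given speed, with

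$$q=0,\qquad M=\frac{v}{2N_0},\qquad S=-\frac{D}{2N_0v},\qquad h=\Theta(v).$$

At this point $H=0$ and $f=f'=u'=0$. Using $S'=h|\kappa|$, we find

$$v^3f''=N_0^2+D_0^2-(N_2^2+D_2^2)v^4<0 .$$

By (8), $q(-s_0)>0>q(s_0)$ for every small $s_0>0$. Now increase $M(0)$ slightly, and adjust $h(0)$ to keep $H=0$. These two signs persist, while $q(0)=0$ and $q'(0)>0$. So $u$ takes the signs $+,-,+,-$ on $[-s_0,s_0]$.

The minimized Hamiltonian is smooth near these data, and $\mathbf r'\ne0$. The method of characteristics therefore gives a smooth solution of the Hamilton–Jacobi equation that has our arc as a characteristic. It is defined on a neighborhood of the initial state that is uniform under the perturbation.

The arc is thus fastest among all competitors that stay in this neighborhood. Leaving the neighborhood takes a time bounded away from zero, so the arc is optimal when $s_0$ is small. ∎

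As the drag tends to zero, (3) becomes "downforce below weight", and the condition of Proposition 1 becomes "downforce above weight". In that limit, no argument based only on the optimality of short arcs can improve the aerodynamic bound.

## IV. Conclusion

For a point-mass car on a flat track under Assumption 1, the jointly optimal line and energy strategy can be driven from a few cues per simple stretch. Every further lift requires an apex or more than a half turn. The switching thresholds are those of the fixed-line theory, but its costate jumps give way to coasting at the lateral limit.

The results describe every optimum. They do not certify that a computed extremal is globally optimal, and they do not quantify the time lost on a fixed line. We also leave open whether three cues per simple stretch can be reduced to two, and what holds with cornering resistance, road slope or $a>1$.

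## Appendix: Existence of an Optimal Lap

**Proposition 2.** *If $a\le1$, $0<D_0<aN_0$ and some lap meets the budget, then Problem 1 has a global minimizer.*

*Proof.* We first allow stops, and then show that a minimizer makes none.

*Existence with stops.* Consider periodic $C^{1,1}$ motions in time, in the given homotopy class, that satisfy (1) and (2) a.e. where $v>0$. The least energy used per unit distance is

$$F_0+\max\big(u/\eta^+,\ \eta^-u,\ -\eta^-P^-/v\big).\tag{21}$$

This expression is convex in $u$ and nondecreasing in $v$.

Along a minimizing sequence, speeds and accelerations are bounded, and the periods are bounded above and away from zero. After rescaling time, a subsequence converges in $C^1$, with weak-* convergent accelerations. The limit stays on the track and in the same homotopy class.

On compact subsets of $\{v>0\}$, convexity preserves the constraints and makes the energy lower semicontinuous. The set $\{v<c\}$ contributes only $O(c)$ to the energy. The limit is therefore a minimizer.

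*A shortcut around a stop.* Suppose this minimizer stops. For small $c$, let $\Delta$ be the duration of the component of $\{v<c\}$ containing the stop. Put

$$k=\sqrt{a^2-D_0^2/N_0^2}\in(0,1),\qquad B=\frac{a}{N_0k^2}.$$

At speeds up to $c$, the power limits do not restrict $u$. Solving the grip constraint for $dt$, as in Zermelo navigation [14], shows that the least time needed for a velocity change is

$$dt=\big(1+O(c^2)\big)\,B\Big(\sqrt{dv^2+k^2v^2\,d\varphi^2}+\frac{D_0}{aN_0}\,dv\Big).$$

The last term integrates to zero between equal speeds. Passing through $v=0$ therefore takes $\Delta\ge2Bc\,(1-O(c^2))$.

The end headings differ by at most $\pi$, modulo $2\pi$. The straight chord in the polar coordinates $(v,k\varphi)$ joins the same two velocities in time at most $2Bc\sin(k\pi/2)\,(1+O(c^2))$. Substituting this chord saves at least a fixed fraction of $\Delta$.

*Restoring feasibility.* The substitution changes positions and energy by $O(c\Delta)$. Close the curve again with a smooth correction of that size, on a fixed interval where the speed is bounded away from zero.

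Next, take a smooth vector field $X$ that points strictly inward at the edges. For a large constant $C$, the map $\mathbf r\mapsto\mathbf r+Cc\Delta\,X(\mathbf r)$ returns the curve to the track. These two operations change $u$, $n$, $v$ and the energy by $O(c\Delta)$.

Finally, drive the resulting line with $v^2$ multiplied by $1-\tau$. The forces become $(1-\tau)(u,n)+\tau(D_0,0)$, and $N$ becomes $(1-\tau)N+\tau N_0$. Since $D_0<aN_0$ and $D_0v<P^+$, the grip and power constraints gain margins proportional to $\tau$. By (21) and $\oint u\,ds=\oint D\,ds$, the energy falls by at least $\tau(D_2/\eta^+)\oint v^2ds$.

Some $\tau=O(c\Delta)$ thus restores feasibility, at a cost of $O(c\Delta)$ in time. For small $c$ this is less than the time saved, contradicting minimality. The minimizer therefore has $v>0$ and solves Problem 1. ∎
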